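# A Short Proof for Capacitated Location Problems on a Line

Claude

*Autonomous unpublished manuscript*

*Mirchandani, Kohli and Tamir (1996) showed how to choose at most $q$ capacitated facilities from $m$ sites so as to maximize the profit from $n$ unit-demand customers in $O(qmn\min(C_{\max},n))$ time, provided that a monotonicity property holds. Here $C_{\max}$ is the largest capacity. This note gives a short, self-contained proof, which assumes only that one optimal solution is monotone. A facility of capacity $C$ is treated as $C$ repetitions of one linear-time scan, and the algorithm becomes a single recursion with zero initial values. A counting argument then yields their bounds for profit maximization and minimum cost cover on a line, with unit demands and non-nested customer intervals.*

Many planning problems ask for a few service points of limited size along a single axis, where each customer accepts only the points in some range. For example:

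- *Clinic sessions.* Each patient needs a follow-up visit four to six weeks after surgery, and each session has a limited number of places. On which days should sessions be held?
- *Kiln firings.* Each piece must be fired within ten degrees of its nominal temperature, and the kiln holds a limited number of pieces. If there is time for only $q$ firings, which temperatures and which orders should be chosen?

In both examples the ranges have equal length, so none lies strictly inside another. Such customers can be assigned to facilities in left-to-right order.

MIRCHANDANI, KOHLI and TAMIR (1996), hereafter MKT, based two dynamic programs on this fact. Their most general result, Theorem 5, solves the unit-demand profit problem whenever optimal assignments can be taken in order. Their Corollary 6 and Theorem 3 treat the unit-demand profit and cover problems with non-nested intervals. We prove all three results, with the original time bounds, from one recursion and two short lemmas. The proofs use no outside result.

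## 1. LITERATURE REVIEW

The closest work is MKT itself. Its profit algorithm tabulates subproblems with four indices, which fix the last site, the last customer, the exact load of the last site and the number of open facilities. The table is defined by eleven equations, with separate cases for the first site, the first customer, and loads of zero, one and more than one. The cover problem has its own algorithm, and ordered solutions are obtained by repeated interchanges. The models and the idea of optimizing from left to right are due to MKT.

PAUL and WILLIAMSON (2020) give a simple recursion for capacitated location with Monge costs, and observe that it accommodates non-nested intervals. They require all demand to be served and do not limit the number of facilities. Each facility then serves a block of demand determined by its start and its length. This is no longer so when customers may be skipped, and their argument therefore applies to the cover problem but not directly to the profit problem.

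Related models have also been solved by dynamic programming. EVEN et al. (2008) treat unit-demand cover with fixed costs and intervals that may be nested. AZIZ et al. (2020) minimize travel distances when capacitated facilities may be placed anywhere on a line. TSIDULKO (2026) treats equal capacities on a path when a site may hold several facilities.

The tools below are classical. The scan is a form of the row update in sequence alignment (NEEDLEMAN and WUNSCH, 1970; WAGNER and FISCHER, 1974), and the assignment in Lemma 1 is the northwest corner rule (see HOFFMAN, 1963). Our contribution is to organize the whole proof around the scan. The repetitions of the scan do the work of MKT's load index, which is why the time bound is the same. Since every repetition is the same operation, it is verified once, and the cases for loads and boundaries disappear.

## 2. SORTING A PLAN WITH NON-NESTED CUSTOMER INTERVALS

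There are sites $1,\dots,m$ and customers $1,\dots,n$, each with unit demand. The facility at site $i$ has a fixed cost $f_i\ge 0$ and a positive integer capacity $C_i$. No facility can use more than $n$ units, so we replace $C_i$ by $\min(C_i,n)$. Running times count arithmetic operations and comparisons.

A *plan* opens some facilities and assigns some customers to them, at most $C_i$ to facility $i$. It is *monotone* if, as we read the served customers in increasing order, the indices of their facilities never decrease.

On a line, the sites are numbered from left to right, and customer $j$ has an interval $[\alpha_j,\beta_j]$ of site indices. A plan is *admissible* if every served customer is assigned within its interval. Its *cost* is the sum of $f_i$ over the open facilities, plus a production cost $p_i$ for each customer assigned to facility $i$. We keep MKT's names for the two problems.

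> **Problem P1.** Find an admissible plan of least cost that serves every customer.
>
> **Problem P2′.** Customer $j$ yields a return $r_j$ if served and a penalty $h_j$ if not. Given $q\ge1$, find an admissible plan with at most $q$ open facilities that maximizes returns minus penalties minus cost.

**NON-NESTEDNESS ASSUMPTION.** *If $\alpha_j<\alpha_k$, then $\beta_j\le\beta_k$.*

Number the customers in lexicographic order of $(\alpha_j,\beta_j)$, which takes $O(m+n)$ time by radix sort. Under the assumption,

$$
\alpha_1\le\dots\le\alpha_n\qquad\text{and}\qquad\beta_1\le\dots\le\beta_n. \tag{1}
$$

**LEMMA 1.** *If (1) holds, every admissible plan can be replaced by a monotone admissible plan with the same open facilities, the same served customers and the same cost.*

*Proof.* Let $j_1<\dots<j_s$ be the served customers, and let $i_1\le\dots\le i_s$ be the sorted list of their facilities, with repetitions. By (1), the $k$ customers $j_1,\dots,j_k$ use sites at most $\beta_{j_k}$, so $i_k\le\beta_{j_k}$. Likewise, the $s-k+1$ customers $j_k,\dots,j_s$ use sites at least $\alpha_{j_k}$, so $i_k\ge\alpha_{j_k}$. Hence we may assign $j_k$ to $i_k$ for every $k$. The new plan is monotone, and each facility serves as many customers as before. ∎

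## 3. MAXIMIZING PROFIT BY REPEATED SCANS

The general problem makes no reference to a line. Serving customer $j$ from facility $i$ earns an arbitrary contribution $c_{ij}$, where $c_{ij}=-\infty$ marks a forbidden assignment.

> **Problem P2.** Find a plan with at most $q$ open facilities that maximizes contributions minus penalties minus fixed costs.

**MONOTONICITY ASSUMPTION.** *Some optimal plan for Problem P2 is monotone.*

MKT require a monotone optimum in each of their subproblems, and this implies our assumption. Indeed, an optimal plan with its idle facilities closed is feasible for one of their subproblems on all sites and all customers. A monotone optimum of that subproblem is then optimal for P2.

Put $w_{ij}=c_{ij}+h_j$. The *gain* of a plan is the sum of $w_{ij}$ over its assignments, minus its fixed costs. Profit equals gain minus the constant $\sum_j h_j$, so it suffices to maximize gain.

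The *profile* of a family of plans is the vector $x=(x_0,\dots,x_n)$ in which $x_j$ is the largest gain of a member that serves no customer after $j$. An empty maximum is $-\infty$. Define the *scan* $T_i$ by

$$
(T_ix)_j=\max\Bigl\{x_j,\ \max_{1\le l\le j}\,(x_{l-1}+w_{il})\Bigr\},\qquad j=0,\dots,n. \tag{2}
$$

The inner term is a running maximum, so $T_ix$ is computed in $O(n)$ time.

To *extend a plan at $i$* is either to leave it unchanged, or to give facility $i$ one new customer who comes after all customers already served.

**LEMMA 2.** *Suppose that a family of plans has profile $x$, and that facility $i$ is open and below capacity in every member. Then the family of all their extensions at $i$ has profile $T_ix$.*

*Proof.* The extensions that serve nobody after $j$ are of two kinds. The unchanged members have largest gain $x_j$. The others add a customer $l\le j$ to any member that serves nobody after $l-1$, and for each $l$ their largest gain is $x_{l-1}+w_{il}$. ∎

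The algorithm applies the scan once for each unit of capacity. Below, $T_i^{C_i}$ means $C_i$ successive scans. The maximum and the subtraction of $f_i$ act on each coordinate.

**SCAN**

*Initialization:* $V_{i,t}=(0,\dots,0)$ if $i=0$ or $t=0$.

*Recursion:* For $i=1,\dots,m$ and $t=1,\dots,q$,

$$
V_{i,t}=\max\bigl\{V_{i-1,t},\ T_i^{C_i}(V_{i-1,t-1}-f_i)\bigr\}. \tag{3}
$$

*Termination:* Return $(V_{m,q})_n-\sum_j h_j$.

Let $\mathcal P_{i,t}$ be the family of monotone plans that open at most $t$ facilities, all among $1,\dots,i$. We show by induction on $i$ that its profile is $V_{i,t}$. If $i=0$ or $t=0$, the only member is the empty plan, which has gain zero.

Otherwise, the members that leave $i$ closed form $\mathcal P_{i-1,t}$. The members that open $i$ are exactly the plans obtained from $\mathcal P_{i-1,t-1}$ by opening $i$ and then extending $C_i$ times at $i$. In one direction, these steps preserve monotonicity and give $i$ at most $C_i$ customers. In the other, monotonicity places the customers of $i$ after all other served customers, so they can be added last, one at a time in increasing order.

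Opening $i$ subtracts $f_i$ from the profile, each round of extensions applies $T_i$ by Lemma 2, and the profile of a union is the maximum of the profiles. This gives (3) and completes the induction.

Thus SCAN returns the largest profit of a monotone plan with at most $q$ facilities. It performs $q\sum_i C_i\le qm\min(C_{\max},n)$ scans, each in $O(n)$ time. A plan attaining this profit is recovered by recording which term attains each maximum and tracing back.

If the number of facilities is unrestricted, delete the index $t$ from both the algorithm and the argument. The recursion becomes $V_i=\max\{V_{i-1},\,T_i^{C_i}(V_{i-1}-f_i)\}$, with $V_0=0$, and the factor $q$ disappears. This establishes the main result, whose first assertion contains MKT's Theorem 5.

**THEOREM 3.** *If demands are unit and some optimal plan is monotone, SCAN solves Problem P2 in $O(qmn\min(C_{\max},n))$ time. Under the same assumptions, the problem with no limit on the number of facilities is solvable in $O(mn\min(C_{\max},n))$ time.*

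The two corollaries are MKT's Corollary 6 and the bound of their Theorem 3.

**COROLLARY 4.** *With unit demands and non-nested intervals, Problem P2′ is solvable in $O(qmn\min(C_{\max},n))$ time.*

*Proof.* Set $c_{ij}=r_j-p_i$ if $\alpha_j\le i\le\beta_j$, and $c_{ij}=-\infty$ otherwise. The plans of finite profit are the admissible ones, and they include the empty plan. By Lemma 1 some optimal plan is monotone, so Theorem 3 applies. ∎

**COROLLARY 5.** *With unit demands and non-nested intervals, Problem P1 can be solved, or shown infeasible, in $O(mn\min(C_{\max},n))$ time.*

*Proof.* Following MKT, consider P2′ with zero penalties, no limit on the number of facilities, and a large common return. Take this return to be $R=1+\sum_i f_i+2n\max_i|p_i|$. The costs of any two plans differ by less than $R$, so an optimal plan serves as many customers as possible and, subject to that, has least cost. It solves P1 if it serves everyone, and otherwise P1 is infeasible. Find it as in Corollary 4, using the second assertion of Theorem 3. ∎

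Integral demands that may be split among facilities are handled as in MKT, by making one copy of a customer for each unit of demand. Copies of non-nested intervals remain non-nested, so both corollaries hold with $n$ replaced by the total demand. The same is true of Theorem 3 whenever the expanded instance has a monotone optimal plan.

## 4. CONCLUSIONS

A monotone plan is built from left to right by two operations: opening a facility and appending a customer. On profiles, the first subtracts a constant and the second is the scan (2). Recursion (3) composes these operations, and so proves MKT's profit bound for unit demands whenever one optimal plan is monotone. For non-nested intervals, sorting supplies such a plan, and the same recursion also solves the cover problem. The running times are those of MKT, obtained without an interchange procedure, a case analysis on loads or a second algorithm.
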